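# Inverting Deep Generative Models without Expansion: Width $2k$ Is the Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider exact recovery of a latent code $z^*\in\mathbb R^k$ from the output of a deep ReLU generator with known Gaussian weights. Lei, Jalal, Dhillon and Dimakis gave a polynomial-time algorithm for networks in which every layer is $2.1$ times wider than the one before. Later work replaced this exponential growth by widths of order $k\cdot\mathrm{poly}(d)$ at depth $d$, up to logarithms.

We show that no expansion is needed after the first layer, and we determine the exact constant. If the widths are nondecreasing and at least $(2+\varepsilon)k$, then $z^*$ is recovered exactly in polynomial time with high probability, up to depth exponential in $k$. If any layer has width at most $(2-\varepsilon)k$, then with high probability the output does not determine $z^*$. For nondecreasing widths, the computational and information-theoretic thresholds therefore coincide.

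## 1 Introduction

Deep generative models are widely used as priors for inverse problems [2]. The most basic such problem is to invert the generator itself: given a ReLU network $G:\mathbb R^k\to\mathbb R^n$ and an observation $x=G(z^*)$, find $z^*$.

Lei et al. [1] proved that this is NP-hard in general. Their main positive result, Theorem 3 of [1], concerns Gaussian weights and widths $n_i\ge 2.1\,n_{i-1}$. Each layer then has more active neurons than inputs and can be undone by a linear solve. The output dimension must be at least $2.1^dk$.

Several works have studied the width requirement. Gradient methods were first analyzed for $n_i\ge \mathrm{poly}(d)\,n_{i-1}\log n_{i-1}$ [3, 4], and the logarithm was removed in [5]. Aberdam et al. [8] used the sparsity of the hidden layers in layer-wise inversion. Joshi et al. [6] need $n_i\gtrsim 5^ik$, and Cocola [7] needs $n_i\gtrsim k\cdot\mathrm{poly}(d)$, both up to logarithms. The last bound has the best dependence on depth that we know of in the literature. The results of [6, 7] also cover noise and some contracting layers, which we do not treat.

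A second line of work studies multi-layer approximate message passing (AMP) at fixed depth [9, 10]. Aubin et al. [11] obtained perfect-recovery thresholds for ReLU priors by counting active neurons, and located the thresholds of AMP by iterating its state evolution numerically. Recent work also determines when a single Gaussian layer is injective on all inputs [12] and how depth amplifies noise [13]. These last two questions concern information rather than efficient recovery.

**Our Contributions:** We prove that $z^*$ can be recovered exactly in polynomial time whenever
$$(2+\varepsilon)k\le n_1\le n_2\le\dots\le n_d .$$
This contains Theorem 3 of [1], including its failure probability. It also covers networks in which every layer has width $2.01k$ and the depth is $e^{\Omega(k)}$. The constant $2$ cannot be lowered. The proof has three ingredients.

1. An inequality for a single neuron shows that message passing does not stall at equal widths. It rests on an identity that bounds the cost of an unknown sign by its conditional entropy, in the spirit of the I-MMSE relation [18].
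2. A reduction moves information across one weight matrix while treating all later layers as a black box. It is a form of generalized AMP [16], analyzed by the conditioning method of [14, 15, 17].
3. A sequence of convex programs handles the deep layers and turns an approximate solution into an exact one. It uses the contraction of angles by ReLU layers [19, 3] and $\ell_1$ constraints for sparse errors [20]. Accuracy spreads backwards from the output, much as it spreads in spatial coupling [21].

## 2 Setup

Write $a_+=\max\{a,0\}$ coordinate-wise. The generator is
$$G(z)=\phi_d(\cdots\phi_1(z)\cdots),\qquad \phi_i(a)=(W_ia)_+,\qquad W_i\in\mathbb R^{n_i\times n_{i-1}},$$
with $n_0=k$ and $n_d=n$. There are no biases. All weights are independent $\mathcal N(0,1)$ variables. By homogeneity, the variance used in each layer is immaterial. A neuron is *active* if its pre-activation is positive. The *direction* of $a\ne0$ is $a/\|a\|$, and $\mathrm{snr}(a,h)$ is the squared cotangent of the angle between $a$ and $h$.

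An event holds *with high probability* (w.h.p.) if it fails with probability at most $C\sum_i e^{-cn_i}$. The sum runs over the widths of the network under discussion, including its input dimension. Constants may depend on fixed parameters such as $\varepsilon$, but never on widths or depth. We may therefore assume that all dimensions exceed a large constant.

Algorithms use exact real arithmetic, including square roots, and may draw Gaussian samples. An algorithm *guesses* a value by trying all elements of a set of constant size. A constant number of guesses produces a list of outputs of constant length. Every branch has a polynomial time limit, and we analyze the branch in which all guesses are correct.

## 3 Invertibility for Realizable Networks without Expansion

This section states the two sides of the threshold. All proofs are in the Appendix.

### 3.1 Narrow Layers Cannot Be Inverted

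The lower bound is a counting argument. For one layer it appears in [5], and the same count underlies [11].

**Proposition 1 (Identifiability).** *Fix $z^*\neq0$.*

*(a) If some $n_i\le(2-\varepsilon)k$ with $i\ge1$, then with probability at least $1-e^{-\varepsilon^2k/4}$ the preimage of $G(z^*)$ contains a segment through $z^*$.*

*(b) Almost surely, if every layer has at least $k+1$ active neurons at $z^*$, then $z^*$ is the only preimage of $G(z^*)$.*

### 3.2 Inverting Non-Expansive Random Networks in Polynomial Time

**Assumption 1.** The widths satisfy $(2+\varepsilon)k\le n_1\le n_2\le\dots\le n_d$.

**Theorem 1 (Exact Recovery at the Optimal Width).** *For every $\varepsilon>0$ there are constants $C,c>0$ and a randomized algorithm, with running time $C\cdot\mathrm{poly}(n,d)$, such that the following holds. Under Assumption 1, for every fixed $z^*\in\mathbb R^k$, the algorithm receives $W_1,\dots,W_d$ and $x=G(z^*)$ and returns $z^*$ with probability at least*
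$$1-C\sum_{i=0}^d e^{-cn_i}.$$
*The degree of the polynomial does not depend on $\varepsilon$.*

**Remark 1.** If the layers after the first expand by any fixed factor larger than $1$, the failure probability is $e^{-\Omega(k)}$ at every depth. At equal widths it is $e^{-\Omega(k)}$ for $d\le e^{ck/2}$. Some exponential limit on the depth is unavoidable there, since a layer of width $n$ maps a nonzero input to zero with probability $2^{-n}$.

## 4 Refining One Layer at a Time

A layer with as many outputs as inputs supplies only half the equations needed to solve for its input. We therefore ask less of the later layers: they should improve a noisy estimate of the current one.

A *tail* of input width $m_0$ is a random map
$$F(u)=\big(V_L\cdots(V_1u_+)_+\cdots\big)_+ ,$$
where $L\ge0$, the $V_l\in\mathbb R^{m_l\times m_{l-1}}$ are independent standard Gaussian matrices, and $m_0\le\dots\le m_L$. Under Assumption 1, $G(z)=F(W_1z)$ for a tail $F$.

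**Definition 1 (Refiner).** Let $s\ge0$ and $v=1/(1+s)$. Let $u,g\sim\mathcal N(0,I_m)$ and a tail $F$ of input width $m$ be independent. An *$(s,D)$-refiner* is a polynomial-time algorithm that receives the weights of $F$, the direction of $F(u)$ and the *hint* $o=\sqrt s\,u+g$. For tails of every shape, it outputs a list of constant length that w.h.p. contains a vector $\hat u$ with
$$\|\hat u-u\|^2\le(1-D)\,v\,m .$$

The hint alone gives squared error about $vm$, so $D$ is the fraction of the error that the tail removes. Put $\beta_0=0.49995$.

**Theorem 2 (Every Tail Refines).** *Let $\beta\in[\beta_0,1/2)$. For every $s>0$ there is an $\big(s,\frac{\beta s}{1+s}\big)$-refiner. There is also a $(0,D)$-refiner for some $D>0$.*

The gain does not decay with the depth of the tail. The next three lemmas prove this.

### 4.1 A Single Neuron

Let $u,N_1,N_2$ be independent standard normal variables, and observe
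$$o_1=\sqrt s\,u+N_1,\qquad o_2=\sqrt\mu\,u_++N_2 .$$
The first observation represents the earlier layers and the second the later ones. Define the relative errors
$$U(s,\mu)=\mathbb E\,\mathrm{Var}(u\mid o_1,o_2),\qquad R(s,\mu)=2\,\mathbb E\,\mathrm{Var}(u_+\mid o_1,o_2).$$
Both are continuous and nonincreasing in $\mu$.

**Lemma 1 (No Stalling).** *Let $\beta\in[\beta_0,1/2)$ and $v=1/(1+s)$. For $s\ge0$ we have $R(s,0)\le v(1-0.3\sqrt v)$. For every $s>0$ there is a finite $\mu_*>0$ such that*

*(i) $R(s,\mu)<\dfrac{2\beta}{2\beta+\mu}$ for all $\mu\in[0,\mu_*]$;*

*(ii) $U(s,\mu_*)<v\big(1-\beta(1-v)\big)$.*

Part (i) lets an iteration raise $\mu$ from $0$ to $\mu_*$. Part (ii) says that the neuron then passes the same gain $\beta$ to the preceding layer.

### 4.2 Crossing One Weight Matrix

Refiners for $Wh$ turn an estimate of $h$ into an observation of $h$ in independent Gaussian noise.

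**Lemma 2 (Exchange).** *Fix $\alpha\ge1$, $0<\beta'<\beta<1/2$, $0<s_1<s_2$, $\eta>0$ and $\lambda_1,\dots,\lambda_T>0$. Suppose that $\big(s,\frac{\beta s}{1+s}\big)$-refiners exist for all $s\ge s_1$.*

*Let a unit vector $h\in\mathbb R^N$ and a caller's side information be functions of a random element $\Omega$. Let $W$ be an $M\times N$ standard Gaussian matrix with $M\ge\alpha N$, and let $F$ be a tail of input width $M$. Assume that $\Omega,W,F$ are independent. There is a polynomial-time procedure with guesses that receives $W$, the weights of $F$ and the direction of $F(Wh)$, and interacts with the caller as follows.*

- *The caller first submits a unit vector $p_0$, which may depend on $\Omega,F,Wh$ and independent randomness, and receives $W^\top p_0$.*
- *In round $t=1,\dots,T$, the caller submits $a_t\in\mathbb R^N$, computed from its side information and the earlier replies, and receives $y_t$.*

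*There are independent vectors $f_0,\dots,f_{2T}\sim\mathcal N(0,I_N)$, independent of $\Omega$, for which the following holds w.h.p. In every round with $\mathrm{snr}(a_t,h)\ge\max\{s_2,\lambda_t/(\alpha\beta')\}$, some unit vector $c\in\mathbb R^{2T+1}$ satisfies*
$$\Big\|y_t-\sqrt{\lambda_tN}\,h-\sum_ic_if_i\Big\|\le\eta\sqrt N. \tag{1}$$

### 4.3 Accurate Hints and Convex Programming

**Lemma 3 (Local Recovery).**

*(a) For every $\beta<1/2$ there is $s_0$ such that an $(s,\beta)$-refiner exists for every $s\ge s_0$.*

*(b) For every $\varepsilon>0$ there are $\theta_*>0$ and a polynomial-time algorithm with the following property under Assumption 1. For fixed $z^*\ne0$, w.h.p., it returns $z^*$ from the weights, $G(z^*)$ and any unit vector within distance $\theta_*$ of $z^*/\|z^*\|$. This vector may depend on the weights.*

The algorithm behind Lemma 3 is described in Appendix A.

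### 4.4 The Full Algorithm

The scalar functions $\psi_t$ and the schedules below depend only on the fixed parameters. They are chosen in Appendix B.5.

> **Algorithm 1: Refiner at level $s$**
>
> 1. If $s\ge s_0$, use Lemma 3(a).
> 2. Otherwise apply Lemma 2 to the first matrix of the tail, using refiners at levels at least $s+1/4$. Submit $a_1=\psi_0(o)$, and then $a_{t+1}=\psi_t(o,y_t)$, evaluated coordinate-wise.
> 3. Output $\psi_T(o,y_T)$.

> **Algorithm 2: Exact inversion**
>
> 1. If $x=0$, return $0$. Otherwise run Algorithm 1 at level $0$, and let $p_0$ be the direction of its output.
> 2. Apply Lemma 2 to $W_1$, submitting $a_1=W_1^\top p_0$ and $a_{t+1}=y_t$.
> 3. Apply Lemma 3(b) to the direction of $y_T$.
> 4. Among the candidates from all guesses, return one with $G(z)=x$.

Each round of Step 2 multiplies the signal-to-noise ratio by nearly $(2+\varepsilon)\cdot\frac12>1$. This is where the threshold $2$ enters. The recursion in Algorithm 1 has at most $4s_0+2$ levels, whatever the depth of the network.

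## 5 Conclusion

For Gaussian ReLU generators with nondecreasing widths, exact inversion becomes possible and becomes efficient at the same width, $2k$. The result concerns a fixed latent code and a noiseless observation. Its constants are very large, so we make no claim of practical speed and report no experiments. We leave open the sharp threshold for contracting networks and the tolerance to noise near width $2k$.

## Appendix A: Methodology Details

This appendix describes the convex programs behind Lemma 3. Here and in B.4 we rescale $W_l$ to have $\mathcal N(0,1/n_l)$ entries and work with directions. Starting from a unit vector $h_0$, put
$$u_l=W_lh_{l-1},\qquad \rho_l=\|(u_l)_+\|,\qquad h_l=(u_l)_+/\rho_l .$$
If a layer has no active neuron, continue with a fixed unit vector; this event is counted as a failure. The $u_l\sim\mathcal N(0,I/n_l)$ are then independent. Let $A_l$ be the active set of layer $l$ and $D_l$ the coordinate projection onto it. For a tail, $h_0$, $\rho_0$, $A_0$ and $D_0$ are defined in the same way from $u_0=u/\sqrt{n_0}$.

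**Blocks.** Fix $\varepsilon\in(0,1]$ and cut the network at every layer $i$ with $n_{i+1}\ge(2+\varepsilon)n_i$. Consecutive blocks share the layer at the cut. Within a block, renumber the layers $0,\dots,d$.

- A block that starts at a cut is *wide*. We set $l_0=1$.
- A block preceding all cuts is *narrow*. This occurs only for tails. We set $l_0=0$.

In both cases $n_l\le n_{l+1}\le3n_l$ for $l\ge l_0$. Blocks are processed from last to first, so $h_d$ is known exactly.

Let $\delta>0$ be a small constant and $\gamma=200\sqrt\delta$.

> **Algorithm 3: $\mathrm{Step}(a,\tau)$**
>
> **Input:** unit estimates $\hat h_a,\dots,\hat h_{d-1}$, the vector $\hat h_d=h_d$, and, if $a\ge l_0$, an estimate $\hat u_a$.
>
> Set $\tau_l=\tau\gamma^{l-a}$ for $l\ge a$, and $\tau_{a-1}=\tau$. For $l>a$ set $\hat u_l=W_l\hat h_{l-1}$ and $\hat\rho_l=\|(\hat u_l)_+\|$. Let $\hat D_l$ project onto the positive coordinates of $\hat u_l$, and let $I_l=\{j:\sqrt{n_l}\,|\hat u_{l,j}|>\sqrt{\tau_{l-1}}\}$.
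>
> With $y_d=h_d$, find vectors $y_a,\dots,y_{d-1}$ and scalars $t_{a+1},\dots,t_d$ such that $\|y_a-\hat h_a\|\le2\gamma\tau$ and, for all $l>a$,
> $$\|y_l-\hat h_l\|\le2\tau_l,\qquad |t_l|\le4\tau_{l-1},$$
> $$\big\|(\hat\rho_ly_l+t_l\hat h_l-\hat D_lW_ly_{l-1})_{I_l}\big\|_1\le20\,\tau_{l-1}^{3/2}\sqrt{n_l}.$$
> If $a\ge l_0$, also require $\|((I-\hat D_a)y_a)_{I_a}\|_1\le20\,\tau^{3/2}\sqrt{n_a}$.
>
> **Update:** replace $\hat h_l$ by the direction of $y_l$ for $l>a$. If the block is wide and $a=0$, do the same for $l=0$.

> **Algorithm 4: $\mathrm{Sweep}(\theta)$**
>
> **Input:** unit estimates of all $h_l$ with error at most $\theta$, the exact $h_d$, and, for a narrow block, an estimate $\hat u_0$.
>
> 1. Run $\mathrm{Step}(a,\theta/\gamma)$ for $a=d-1,\dots,1$, with $\hat u_a=W_a\hat h_{a-1}$.
> 2. *Wide block.* Run $\mathrm{Step}(0,\tau)$ for $\tau=\theta/\gamma,\theta,\gamma\theta,\dots$ until $3\tau\sqrt{n_d}<e^{-n_d}$. Solve $\hat D_dW_d\cdots\hat D_1W_1z=h_d$ and return the direction of $z$.
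> 3. *Narrow block.* Guess $r$ with $r-\|\hat h_0-h_0\|\in[\delta\theta,2\delta\theta]$. Run $\mathrm{Step}(0,\theta/\gamma)$ with the additional constraint $\|y_0-\hat h_0\|\le r$, and return $y_0$.

## Appendix B: Theoretical Analysis

Auxiliary notation is local to each subsection. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $P_E$ for the orthogonal projection onto $E$. Besides the Chernoff and Bernstein inequalities, we use four standard facts.

**(F1)** [22] The singular values of a $p\times q$ standard Gaussian matrix $B$ with $p\ge q$ lie within $\sqrt q+t$ of $\sqrt p$, with probability at least $1-2e^{-t^2/2}$.

**(F2)** [23] The polar factors $B(B^\top B)^{-1/2}$ and $(B^\top B)^{1/2}$ are independent. For a fixed unit vector $w$, the variable $w^\top(B^\top B)^{-1}w$ has the law of $1/\chi^2_{p-q+1}$.

**(F3)** For jointly normal standard $X,Y$ with correlation $\cos a$, integration in polar coordinates gives
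$$\mathbb P(X>0>Y)=\frac a{2\pi},\quad \mathbb E X_+Y_+=\frac{\sin a+(\pi-a)\cos a}{2\pi},\quad \mathbb E[X^2;X>0>Y]=\frac{a-\sin a\cos a}{2\pi}.$$

**(F4)** [24] Suppose a convex set has an efficient separation oracle, lies in a known ball of radius $r_2$, and contains a ball of radius $r_1$. The ellipsoid method finds a point of the set in time polynomial in the dimension and $\log(r_2/r_1)$.

### B.1 Identifiability

*Proof of Proposition 1.* (a) Given the earlier layers, the number of active neurons in layer $i$ is either zero or $\mathrm{Bin}(n_i,1/2)$. By Hoeffding's inequality it is less than $k$ with the stated probability. Take the first layer with fewer than $k$ active neurons. Almost surely no pre-activation up to this layer vanishes. Near $z^*$, the network up to this layer is therefore linear, with rank less than $k$.

(b) Condition on $W_1,\dots,W_{l-1}$. The outputs of layer $l-1$ lie in finitely many subspaces of dimension at most $k$. Enlarge each by the output at $z^*$. Almost surely, any $k+1$ rows of $W_l$ are injective on each enlarged subspace. An input that agrees with $z^*$ at layer $l$ has the same pre-activations on the active rows, so it agrees with $z^*$ at layer $l-1$. Induct from $l=d$ down to $l=1$. ∎

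### B.2 The Single-Neuron Inequality

*Proof of Lemma 1.* Write $u=\sqrt v\,(t+\xi)$, where $\sqrt v\,t=\mathbb E[u\mid o_1]$. Then $t\sim\mathcal N(0,s)$, and $\xi$ is standard normal and independent of $o_1$. For $s>0$ put
$$\kappa=2\beta\ge0.9999,\qquad S=s+\mu,\qquad\eta=\sqrt{s/S},\qquad\eta_0=\min\{0.4,\ 0.15+1.5/\sqrt s\}.$$

**Step 1: Three elementary bounds.** Two conditionally independent copies of $u$ given $o_1$ have correlation $\cos a=1-v$. By (F3),
$$R(s,0)=v-(\sin a-a\cos a)/\pi .$$
The derivative of $\sin a-a\cos a$ with respect to $v$ is $a\ge\sqrt{2v}$, and $2\sqrt2/(3\pi)>0.3$. This proves $R(s,0)\le v(1-0.3\sqrt v)$.

Next regress $\xi$ on $o_2-\mathbb E[o_2\mid o_1]$. The covariance is $\sqrt{\mu v}/2$, and the regressor has variance $1+\mu R(s,0)/2$. Hence
$$U(s,\mu)\le v\Big(1-\frac{1/2}{1-0.3\sqrt v+2/(\mu v)}\Big).$$
At $\mu=5.25s$, the fraction is at least $(1-v)/2$ provided
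$$\tfrac8{21}(1+s)\le1+0.3\,s/\sqrt{1+s}.$$
The right side is concave. The inequality holds at $s=0$ and at $s=8/3$, where the left side is below $1.397$ and the right side exceeds $1.417$. Thus
$$\text{the inequality in (ii) holds at }\mu=5.25s\text{ whenever }0<s\le8/3. \tag{2}$$

Finally, let $K(s)=\mathbb E\,\mathrm{Var}(u\mid o_1,\operatorname{sign}u)$. Regress $\xi$ on $\mathbf 1\{u>0\}-\Phi(t)$. The covariance is $\mathbb E\varphi(t)=\sqrt{v/2\pi}$. By (F3), the regressor has variance $\mathbb E\,\Phi(t)\Phi(-t)=\arccos(1-v)/2\pi$. Therefore
$$K(s)\le v\,(1-g(v)),\qquad g(v)=v/\arccos(1-v). \tag{3}$$
With $b=\arcsin\sqrt{v/2}$ we have $g(v)/\sqrt v=\sin b/(\sqrt2\,b)$, which decreases in $v$. Evaluating it at $3/11$ and $3/53$ gives
$$g(v)\ge0.69\sqrt v\ \text{ for }v\le\tfrac3{11},\qquad g(v)\ge0.7\sqrt v\ \text{ for }v\le\tfrac3{53}. \tag{4}$$

**Step 2: The inequality in (i) holds whenever $\eta\ge\eta_0$.** Let
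$$T=\sqrt s\,o_1+\sqrt\mu\,o_2=su+\mu u_++\sqrt S\,N,$$
where $N$ is standard normal and independent of $u$. Put $a=\arctan(1/\sqrt S)$, $\zeta=\sqrt S/s$ and
$$J(\zeta)=\frac{(1+\zeta^2)\arctan\zeta-\zeta}{\zeta^2}=\int_0^12x\arctan(\zeta x)\,dx .$$
By (F3),
$$\mathbb E\,u_+T_+=\frac{\sqrt S+(\pi-a)S}{2\pi},\qquad \mathbb E[T_+^2;u>0]=\frac{S(S+1)(\pi-a)+S^{3/2}}{2\pi},\qquad \mathbb E[T_+^2;u<0]=\frac{SJ(\zeta)}{2\pi}.$$
Estimating $u_+$ by $T_+/(1+S)$ therefore gives
$$R\le\frac1{1+S}-\frac{\sqrt S-Sa}{\pi(1+S)}+\frac{SJ(\zeta)-\sqrt S}{\pi(1+S)^2}.$$
Also $\sqrt S-Sa=S\int_0^{1/\sqrt S}\frac{x^2}{1+x^2}dx\ge\frac{\sqrt S}{3(1+S)}$. With $w=s/(1+S)$, we obtain
$$R\le\frac{1+qw}{1+S},\qquad q=\frac1\pi\Big(\frac{J(\zeta)}{\eta^2}-\frac43\zeta\Big).$$

We claim that $q\le0.98$. There are two cases.

- Suppose $\eta\ge0.4$. The function $J$ is concave, with $J(2.2)=0.92602\ldots$ and $J'(2.2)=0.19831\ldots$. So $J(\zeta)\le0.49+0.2\zeta$, and $q\le3.0625/\pi<0.98$.
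- Suppose $\eta\ge0.15+1.5/\sqrt s$. The AM–GM inequality gives $\eta^3\ge27(0.075)^2\cdot1.5/\sqrt s\ge0.227/\sqrt s$. Since $J(\zeta)\le2\zeta/3$ and $\zeta=1/(\eta\sqrt s)$, we get $q\le2/(3\pi\cdot0.227)<0.98$.

Consequently $(1+\mu)R\le(1-w)(1+0.98w)\le1-0.02w$. As $\eta\ge0.15$, we have $\mu/(1+\mu)\le S/(1+S)\le45w$. Hence $1+\mu/\kappa\le(1+\mu)(1+0.005w)$. It follows that $(1+\mu/\kappa)R<1$, as required.

**Step 3: The cost of an unknown sign.** Write $o=(o_1,o_2)=c(u)+(N_1,N_2)$, where $c(u)=(\sqrt s\,u,\sqrt\mu\,u_+)$. Let $\sigma=\operatorname{sign}u$, and define
$$\pi_\pm(o)=\mathbb P(\sigma=\pm\mid o),\qquad m_\pm(o)=\mathbb E\big[|u|\,\big|\,o,\sigma=\pm\big],\qquad \ell_\pm=-\log\pi_\pm .$$
Then $H=\mathbb E\,\ell_\sigma(o)$ is the conditional entropy of the sign. Put
$$X=\mathbb E\,\pi_+\pi_-(m_++m_-)^2,\qquad Y=\mathbb E\,\pi_+\pi_-m_+^2 .$$
Given $\sigma=+$ the observation has precision $S$, and given $\sigma=-$ it has precision $s$. The law of total variance yields
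$$2U=K(S)+K(s)+2X,\qquad R=K(S)+2Y. \tag{5}$$

Differentiating Bayes' formula gives
$$-\nabla\ell_\pm(o)=\mathbb E[c(u)\mid o,\sigma=\pm]-\mathbb E[c(u)\mid o].$$
This gradient grows at most linearly in $o$. We have $(1-u^2)\varphi(u)=(u\varphi(u))'$ and, by homogeneity, $uc'(u)=c(u)$. Integrate by parts in $u$ on each half-line. The boundary terms vanish, so
$$\mathbb E[(1-u^2)\ell_\sigma(o)]=-\mathbb E\langle c(u),\nabla\ell_\sigma(o)\rangle=\mathbb E\big\|\mathbb E[c(u)\mid o,\sigma]-\mathbb E[c(u)\mid o]\big\|^2=sX+\mu Y .$$
Since $\ell_\sigma\ge1-\pi_\sigma$, we also have
$$\mathbb E[u^2\ell_\sigma]\ge\mathbb E\,\pi_+\pi_-(m_+^2+m_-^2)\ge X/2 .$$
Thus $(s+\frac12)X+\mu Y\le H$. Combining this with (5),
$$(s+\tfrac12)\,2U+\mu R\le(S+\tfrac12)K(S)+(s+\tfrac12)K(s)+2H. \tag{6}$$

**Step 4: Bounding the entropy.** Conditional entropy is at most the logarithmic loss of any predictor. Let $e$ be the unit bisector of $c(1)$ and $(1,0)$. Its inner product with the direction of either is $\sqrt{(1+\eta)/2}$. Predict $\sigma=+$ with probability $1/(1+\exp(1-2\langle e,o\rangle))$. Define
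$$L(x)=\int_x^\infty\log(1+\exp(-y))\,dy,\qquad A=\mathbb EL(1+2N),\qquad A'=\mathbb EL(-1+2N).$$
Bound the density of $u$ by $1/\sqrt{2\pi}$ and integrate the loss over each half-line. This gives
$$2H\sqrt s\le\frac{A+\eta A'}{\sqrt{\pi(1+\eta)}}.$$

The identity $L(x)+L(-x)=x^2/2+\pi^2/6$ shows that $A+A'=5/2+\pi^2/6<4.145$. For $x\ge0$ we have $L(x)=\sum_{j\ge1}(-1)^{j+1}\exp(-jx)/j^2$. With the Mills ratio $\mathsf M(x)=\Phi(-x)/\varphi(x)$, these two formulas give
$$A=\Big(\frac52+\frac{\pi^2}6\Big)\Phi(-\tfrac12)-\varphi(\tfrac12)+\varphi(\tfrac12)\sum_{j\ge1}\frac{(-1)^{j+1}}{j^2}\big[\mathsf M(2j-\tfrac12)-\mathsf M(2j+\tfrac12)\big].$$
The Mills ratio is convex and decreasing, so the alternating series is at most its first term. Since $\mathsf M(1.5)=0.51581\ldots$ and $\mathsf M(2.5)=0.35426\ldots$,
$$A\le0.9269+0.3521\cdot0.1616<0.984 .$$
Therefore
$$2H\sqrt s\le\frac{0.984+3.161\,\eta}{\sqrt{\pi(1+\eta)}}\le0.6+1.2\,\eta. \tag{7}$$
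For the last inequality, the middle expression is concave in $\eta$. At $\eta=0.3$ it has value $0.9561\ldots$ and slope $1.196\ldots$, so its tangent there lies below $0.6+1.2\eta$.

**Step 5: Conclusion.** Let $\mu_1$ be the first $\mu$ at which the inequality in (i) fails. Step 2 shows that $\mu_1>0$.

Suppose $\mu_1=\infty$. The estimator equal to $u_+$ when $u_+>0$, and to $\mathbb E[u\mid o_1]$ otherwise, has error $v/2$. Approximate it in $L^2$ by a bounded continuous function of $(o_1,u_+)$ and substitute $o_2/\sqrt\mu$ for $u_+$. This shows $\lim_{\mu\to\infty}U\le v/2$, so every large $\mu_*$ works.

Now let $\mu=\mu_1<\infty$. Step 2 gives $\eta<\eta_0$, and in particular $\mu_1>5.25s$. If $s\le8/3$, take $\mu_*=5.25s$ and use (2). If $s\ge8/3$, it suffices to prove the inequality in (ii) at $\mu_1$, because by continuity it then holds slightly earlier.

Suppose that it fails at $\mu_1$. Then
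$$2U\ge v\big(1+v+(1-\kappa)(1-v)\big),\qquad \mu R\ge\frac{\kappa\mu}{\kappa+\mu}\ge\kappa-\frac1{1+\mu}.$$
Insert these bounds and (3) into (6). With $v_S=1/(1+S)$ and $(s+\frac12)v=1-\frac v2$, we get
$$2H\ge\Big(1-\frac v2\Big)(v+g(v))+\Big[\Big(1-\frac{v_S}2\Big)g(v_S)+\frac{v_S}2-\frac1{1+\mu}\Big]-\frac32(1-\kappa)v .$$
Here $S\ge6.25s\ge50/3$, so (4) applies to both $v$ and $v_S$. Moreover, $1-v_S/2\ge\sqrt{1-v_S}$ and $1+\mu\ge0.84(1+S)$. The bracket is therefore at least $0.7(\sqrt S-1)/(1+S)$. Multiply by $\sqrt s$ and use (7):
$$P(s)\le0.6+\big(1.2-Q(S)\big)\eta+10^{-4}, \tag{8}$$
where
$$P(s)=\Big(1-\frac v2\Big)\sqrt{1-v}\,\big(\sqrt v+0.69\big),\qquad Q(S)=\frac{0.7\sqrt S(\sqrt S-1)}{1+S}.$$

The function $Q$ increases for $S\ge1$ and stays below $0.7$. The function $P$ is log-concave in $\sqrt v$, so its minimum over an interval is attained at an endpoint. We have
$$P(8/3)>0.892,\qquad P(9)>0.906,\qquad P(25)>0.852,\qquad P(36)>0.831 .$$
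Using $\eta\le0.4$ and $S\ge6.25s$ gives the following bounds.

| Range of $s$ | Lower bound on $Q(S)$ | Upper bound on the right side of (8) | Lower bound on $P(s)$ |
|---|---|---|---|
| $[8/3,\,9]$ | $0.498$ | $0.881$ | $0.892$ |
| $[9,\,25]$ | $0.596$ | $0.842$ | $0.852$ |
| $[25,\,36]$ | $0.639$ | $0.825$ | $0.831$ |

For $s\ge36$ we have $Q(S)\ge0.65$ and $\eta\le0.15+1.5/\sqrt s$. The right side of (8) is then at most $0.683+0.825/\sqrt s$. On the other hand, $0.986/\sqrt s\le\sqrt v\le1/6$, so
$$P(s)\ge(1-v)(\sqrt v+0.69)\ge0.69+0.84/\sqrt s .$$
Thus (8) fails for every $s\ge8/3$, a contradiction. ∎

### B.3 Crossing One Weight Matrix

*Proof of Lemma 2.* We choose three small constants in order: a grid ratio $\omega$, a cutoff $v_{\min}$ and a precision $\varrho$. Bounded real numbers are guessed to precision $\varrho$.

**Revealing $W$.** The procedure maintains nested subspaces $\mathcal A_t\ni a_1,\dots,a_t$ of dimension $t$, adding a known vector if necessary. Let $a_t^*=P_{\mathcal A_t}h$, and write
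$$v_t=\|h-a_t^*\|^2=\frac1{1+\bar s_t}.$$
Then $\bar s_t\ge\mathrm{snr}(a_t,h)$.

The procedure guesses whether $v_t<v_{\min}$. Once this happens, it stops using $W$. It guesses the coordinates of $a_t^*$ in an orthonormal basis of $\mathcal A_t$ and replies with $\sqrt{\lambda_tN}\,a_t^*+f_{T+t}$, where $f_{T+t}$ is fresh Gaussian noise. This satisfies (1) for small $v_{\min}$ and $\varrho$. From now on assume $v_t\ge v_{\min}$.

Let $q_0=h,q_1,\dots,q_t$ be the orthonormal basis of $\mathrm{span}(h,\mathcal A_t)$ obtained successively. In round $t$ the procedure multiplies $W$ by one vector of $\mathcal A_t$, and then $W^\top$ by one known unit vector $b_t$. Let $p_0,p_1,\dots$ be obtained from $p_0,b_1,b_2,\dots$ by Gram–Schmidt, again completing with known vectors. The procedure knows the $p_j$.

In the analysis, reveal $\Omega$ and $F$ first. Then reveal $Wq_0,W^\top p_0,Wq_1,W^\top p_1,\dots$, together with the algorithm's randomness as it is used. Every correct guess below is a function of what has been revealed, so each query is determined by the past.

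By induction, given the past, the part of $W$ orthogonal to the queried vectors on both sides is standard Gaussian [14, 15]. We can therefore add independent Gaussian components in the directions already queried, and obtain vectors $g_t\in\mathbb R^M$ and $f_t\in\mathbb R^N$ with
$$Wq_t-g_t\in\mathrm{span}(p_0,\dots,p_{t-1}),\qquad W^\top p_t-f_t\in\mathrm{span}(q_0,\dots,q_t).$$
Each of these vectors is standard Gaussian and independent of the past. Vectors that are never produced are defined as fresh Gaussians. Note that $u:=Wh=g_0$.

Define $\Gamma$ on $\mathrm{span}(q_0,\dots,q_t)$ by $\Gamma q_i=g_i$. By (F1), w.h.p. $\|W\|\le3\sqrt M$ and all singular values of $\Gamma$ lie in $(1\pm\omega)\sqrt M$. For $a\in\mathcal A_t$,
$$Wa-\Gamma a\in\mathrm{span}(p_0,\dots,p_{t-1}). \tag{9}$$
For $i\le j$ we have $\langle Wq_i,p_j\rangle=\langle g_i,p_j\rangle$. So for $j\le t$,
$$W^\top p_j=f_j+\Gamma^\top p_j-\sum_{i\le j}\langle f_j,q_i\rangle q_i-\sum_{j<i\le t}\langle g_i,p_j\rangle q_i .$$
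Each inner product in the two sums is standard normal. Hence w.h.p., for every unit $b\in\mathrm{span}(p_0,\dots,p_t)$,
$$\Big\|W^\top b-\Gamma^\top b-\sum_j\langle b,p_j\rangle f_j\Big\|\le\varrho\sqrt N. \tag{10}$$

**Producing a hint.** Consider a round in which $\bar s_t\ge\max\{s_2,\lambda_t/(\alpha\beta')\}$. In other rounds the procedure may reply $0$ and take a fixed $b_t$.

Guess the largest number $s$ of the form $s_1(1+\omega)^j$, $j\ge0$, that is at most $\bar s_t/(1+\omega)$. It exists for small $\omega$. Only finitely many values occur, since $\bar s_t\le1/v_{\min}$. For a unit vector $w\in\mathrm{span}(q_1,\dots,q_t)$,
$$a^\circ:=\frac{\sqrt s}{1-v_t}\,a_t^*=\sqrt s\,h+\sqrt{s/\bar s_t}\;w .$$
Guess the coordinates of $a^\circ$ in $\mathcal A_t$. Using (9), also guess the coordinates of $(Wa^\circ-\Gamma a^\circ)/\sqrt M$ in the basis $(p_j)$. This computes $\Gamma a^\circ$ to within $C\varrho\sqrt M$.

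Finally, guess a vector $c$ in a fixed $\varrho$-net of $\{c\in\mathbb R^t:(1+\omega)^{-2}\le\|c\|^2\le(1+\omega)^{-1}\}$ that approximates the coordinates of $\sqrt{s/\bar s_t}\,w$. Add fresh noise $\sigma g'$, where $g'\sim\mathcal N(0,I_M)$ and $\sigma^2=1-\|c\|^2\in[\omega/2,2\omega]$. The result is
$$o=\sqrt s\,u+\sum_{i=1}^tc_ig_i+\sigma g'+\Delta,\qquad\|\Delta\|\le C\varrho\sqrt M,$$
where $\Delta$ is determined before $g'$ is drawn. Run the refiner at level $s$ on $o$.

**The refiner succeeds.** Fix $(t,s,c)$. With $\Delta$ replaced by $0$, the hint has exactly the law in Definition 1. The failure probability is then at most $p=C\sum_l\exp(-c_1m_l)$, where the $m_l\ge M$ are the widths of $F$.

Given the past, the density of $g'+\Delta/\sigma$ with respect to the standard Gaussian law has second moment $\exp(\|\Delta\|^2/\sigma^2)$. By Cauchy–Schwarz, the probability that $(s,c)$ is chosen, $\|\Delta\|\le C\varrho\sqrt M$, and the actual call fails is at most
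$$p^{1/2}\exp(C^2\varrho^2M/\omega).$$
The constant $c_1$ was fixed before $\varrho$. For small $\varrho$, this bound is at most $C'\sum_l\exp(-c_1m_l/4)$. A union bound over the constantly many triples shows that all calls succeed w.h.p. Guess the list element $\hat u$ closest to $u$.

**Producing the reply.** Let
$$\tilde q=\frac{h-a_t^*}{\sqrt{v_t}}=\frac{h-\sqrt{\bar s_t}\,w}{\sqrt{1+\bar s_t}},\qquad g=o-\sqrt s\,u,\qquad \xi=\frac{u-\sqrt s\,g}{\sqrt{1+s}} .$$
W.h.p. $\|g-\Gamma w\|\le C_0\sqrt{\omega M}$, and hence $\|\xi-\Gamma\tilde q\|\le C_0\sqrt{\omega M}$. Here $C_0$ denotes an absolute constant that may change between occurrences.

The known vector $b=\sqrt{1+s}\,\big(\hat u-\frac{\sqrt s}{1+s}o\big)$ satisfies $b-\xi=\sqrt{1+s}\,(\hat u-u)$. With $D=\beta s/(1+s)$, this gives
$$\|b-\Gamma\tilde q\|\le\big(\sqrt{1-D}+C_0\sqrt\omega\big)\sqrt M .$$
Let $b_t$ be the direction of $b$. For small $\omega$, the inner product $\langle b_t,\Gamma\tilde q\rangle$ is positive, and
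$$\langle b_t,\Gamma\tilde q\rangle^2\ge\|\Gamma\tilde q\|^2-\|b-\Gamma\tilde q\|^2\ge(D-C_0\sqrt\omega)M\ge\beta'(1-v_t)M .$$
The last step uses $D\ge\beta(1-v_t)/(1+\omega)^2$ and $1-v_t\ge s_2/(1+s_2)$.

The space $\mathrm{span}(h,\mathcal A_t)$ is the orthogonal sum of $\mathbb R\tilde q$ and $\mathcal A_t$. Therefore $\Gamma^\top b_t=\Lambda h+a'$ with $a'\in\mathcal A_t$ and
$$\Lambda=\langle b_t,\Gamma\tilde q\rangle/\sqrt{v_t}\ge\sqrt{\beta'\bar s_tM}\ge\sqrt{\lambda_tN}.$$
The ratio $\Lambda/\sqrt M$ lies between two positive constants, and $a'/\sqrt M$ is bounded. Guess both, rounding $\Lambda$ upwards, and call the results $\hat\Lambda$ and $\hat a'$. With $r=\sqrt{\lambda_tN}/\hat\Lambda\le1$, reply
$$y_t=r\,(W^\top b_t-\hat a')+\sqrt{1-r^2}\,f_{T+t}.$$
Since $r\le C\sqrt{N/M}$, the guessing errors contribute at most $C\varrho\sqrt N$. Together with (10), this gives (1) for small $\varrho$. ∎

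### B.4 Local Recovery

We use the notation of Appendix A. The constant $\delta$ is sufficiently small in terms of $\varepsilon$, and $\Lambda=\sqrt{12/\delta}$. W.h.p., for all relevant $l$,
$$\|W_l\|\le3,\qquad\tfrac12\le\rho_l\le1,\qquad\big||A_l|-n_l/2\big|\le\delta n_l. \tag{11}$$

We first study the linearized network when a few equations are missing. Let $\sigma>0$ and $l_0\le b\le d$. Call sets $(S_l)_{l\ge b}$ *$b$-admissible* if $S_l=B_{b,l}\cup S_l'$, where
$$B_{b,l}=\{j:\sqrt{n_l}\,|u_{l,j}|\le\sigma8^{b-l}\},\qquad|S_l'|\le\sigma8^{b-l}n_l .$$
We consider vectors $e_l\perp h_l$ with $e_d=0$, numbers $\nu_l\ge0$, and the conditions
$$\big\|(\rho_le_l+c_lh_l-D_lW_le_{l-1})_{S_l^c}\big\|\le\nu_l\quad\text{for some }c_l\in\mathbb R, \tag{12}$$
$$\big\|(e_l)_{(A_l\cup S_l)^c}\big\|\le2\nu_l. \tag{13}$$
Condition (12) implies (13). Put $N_b=\sum_{l\ge b}\Lambda^{l-b}\nu_l$.

**Lemma 4 (Consistent Errors Contract).** *There are constants $\sigma,K>0$ such that, for any block, the following holds w.h.p. It holds simultaneously for all $b$, all $b$-admissible sets, and all $(e_l,\nu_l)$ that satisfy (12) for $l>b$ and (13) for $l=b$.*

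*(a) If $b<d$, then $\|e_{b+1}\|\le28\sqrt\delta\,\|e_b\|+KN_b$.*

*(b) If the block is wide, $b=1$, and (12) also holds for $l=1$, then $\|e_0\|+\|e_1\|\le KN_1$.*

*(c) If the block is narrow and $b=0$, then $|\langle e_0,\zeta\rangle|\le(9\sqrt\delta\,\|e_0\|+KN_0)\|\zeta\|$. Here $\zeta$ is one prescribed vector such that $(u_0,\zeta)$ is independent of the weights.*

*Proof.* The sum $\sum_{l\ge b}|B_{b,l}|$ counts independent events. Since $n_l\le3^{l-b}n_b$, its mean is at most $1.3\sigma n_b$. W.h.p. it is at most $2\sigma n_b$ for every $b$. For $\sigma\le\delta/8$, all $b$-admissible sets then satisfy
$$1+\sum_{l\ge b}|S_l|\le\delta n_b .$$

Condition on $\zeta$ and on all $u_l$, assuming this bound and the last two bounds in (11). The restrictions of $W_l$ to $h_{l-1}^\perp$ remain independent Gaussian maps. We use $\|W_l\|\le3$ only in deterministic estimates and do not condition on it.

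Fix $b$ and one admissible family. We show that the conclusions fail with probability at most $Ce^{-cn_b}$, where $c$ and $K$ do not depend on $\sigma$. This suffices. Indeed, the logarithm of the number of families is at most $n_b\sum_{j\ge0}3^j\mathsf h(\sigma8^{-j})$, where $\mathsf h$ is the binary entropy. This is below $cn_b/2$ for small $\sigma$. In what follows, $K$ may increase from line to line.

Define
$$F_l=\mathbb R^{A_l\setminus S_l}\cap h_l^\perp\ \subset\ E_l=\mathbb R^{A_l\cup S_l}\cap h_l^\perp .$$
The codimension of $F_l$ in $E_l$ is at most $|S_l|$. Conditions (13) and (12) give, respectively,
$$\mathrm{dist}(e_l,E_l)\le2\nu_l,\qquad\|\rho_lP_{F_l}e_l-P_{F_l}W_le_{l-1}\|\le\nu_l. \tag{14}$$

**Step 1: Pulling equations back from the output.** Let $b\le j\le\min\{b+2,d\}$, and suppose (12) holds at $l=j$. We construct $V_j\subset F_j$ of dimension $r_j=\lfloor(\frac12-3\delta)n_j\rfloor$, depending only on $W_{j+1},\dots,W_d$, such that
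$$\|P_{V_j}W_je_{j-1}\|\le KN_b. \tag{15}$$

For $l\ge j$, put $r_l=r_j+\sum_{j\le t<l}|S_t|\le(\frac12-2\delta)n_j$. Choose $V_d\subset F_d$ of dimension $r_d$, which is possible by the bound on $\sum|S_l|$. Given $V_l$ with $l>j$, define
$$M_l=P_{E_{l-1}}W_l^\top:V_l\to E_{l-1}.$$
This map is almost surely injective. Choose $V_{l-1}\subset M_l(V_l)\cap F_{l-1}$ of dimension $r_{l-1}$, together with an orthonormal basis, as a measurable function of the range of $M_l$. Let $T_l=M_l^{-1}:V_{l-1}\to V_l$.

In these bases the $M_l$ are independent Gaussian matrices. The subspaces depend only on their isometric polar factors. Condition on those factors and apply (F2) successively. For a unit vector $w\in V_j$ with fixed coordinates, $\|T_l\cdots T_{j+1}w\|^2$ is distributed as a product of independent variables $n_t/\chi^2_{q_t}$, $j<t\le l$, where
$$q_t=\dim E_{t-1}-r_t+1\ge\delta n_{t-1}\ge\delta n_t/3 .$$
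For $p=\lfloor\delta n_j/4\rfloor$,
$$\mathbb E\,(n_t/\chi^2_{q_t})^p=\prod_{i=1}^p\frac{n_t}{q_t-2i}\le(6/\delta)^p .$$
By Markov's inequality, $\|T_l\cdots T_{j+1}w\|>K\Lambda^{l-j}$ has probability at most $K^{-2p}2^{-p(l-j)}$. Sum over $l$ and over a $\frac12$-net of at most $5^{n_j}$ vectors $w$. For large $K$, with probability at least $1-e^{-n_j}$,
$$\|T_l\cdots T_{j+1}\|\le2K\Lambda^{l-j}\quad\text{for all }l>j .$$

For $w\in V_{l-1}$ we have $\langle w,e_{l-1}\rangle=\langle T_lw,W_lP_{E_{l-1}}e_{l-1}\rangle$. By (14),
$$|\langle w,e_{l-1}\rangle|\le|\langle T_lw,e_l\rangle|+(\nu_l+6\nu_{l-1})\|T_lw\| .$$
Iterate this up to $e_d=0$ to get $\|P_{V_j}e_j\|\le KN_b$. One more use of (14) proves (15).

**Step 2: The error is close to a small random subspace.** Let $i\in\{b,b+1\}$ with $i<d$, and apply Step 1 with $j=i+1$. Keep $\lfloor(\frac12-3\delta)n_i\rfloor$ rows of the Gaussian map $P_{V_j}W_j|_{E_i}$. Their kernel $Z$ is uniformly distributed in $E_i$ and depends only on the layers after $i$. Its dimension lies between $\delta n_i$ and $6\delta n_i$. By (F1), the nonzero singular values of the retained matrix exceed a positive constant. So (14) and (15) give
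$$\mathrm{dist}(e_i,Z)\le KN_b. \tag{16}$$

Realize $Z$ as the range of a Gaussian matrix and apply (F1). For a fixed subspace $Y\subset E_i$ of dimension at most $\delta n_i$, with probability at least $1-Ce^{-cn_i}$,
$$\|P_YP_Z\|\le\frac{(2+\sqrt6)\sqrt\delta}{1/\sqrt3-(1+\sqrt6)\sqrt\delta}\le9\sqrt\delta .$$
Taking $i=0$ and $Y=\mathbb R\,P_{E_0}\zeta$ proves (c). Taking $Y=E_i\cap F_i^\perp$ gives $\|z\|\le2\|P_{F_i}z\|$ on $Z$. Hence
$$\|e_i\|\le2\|P_{F_i}e_i\|+KN_b. \tag{17}$$

**Step 3: Proof of (a).** Let $i=b+1$. We may assume $i<d$. Put $Z'=P_{F_i}Z$ and $f=P_{E_b}e_b$. Given the later layers, the maps
$$G_1=P_{Z'}W_i|_{E_b},\qquad G_2=P_{F_i\cap Z'^\perp}W_i|_{E_b}$$
are independent and Gaussian. By (14) and (16), $\|G_2f\|\le KN_b$.

The map $G_2$ has at least $(\frac12-8\delta)n_i$ rows and at most $(\frac12+2\delta)n_i$ columns. Apply (F1) to its restriction to a fixed subspace of dimension $\min\{\dim E_b,\lfloor(\frac12-9\delta)n_i\rfloor\}$. By the min–max principle, at most $12\delta n_i$ eigenvalues of $G_2^\top G_2$ lie below a certain positive constant. Let $Y$ be the span of the corresponding eigenvectors. Then $\mathrm{dist}(f,Y)\le KN_b$.

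Since $Y$ is independent of $G_1$, (F1) gives $\|G_1|_Y\|\le(\sqrt6+\sqrt{12}+1)\sqrt\delta\le7\sqrt\delta$. Thus
$$\|P_{F_i}W_ie_b\|\le7\sqrt\delta\,\|e_b\|+KN_b .$$
Now (14), (17) and $\rho_i\ge\frac12$ prove (a).

**Step 4: Proof of (b).** Apply Step 1 with $j=1$. For small $\delta$ we have $r_1\ge n_0+\delta n_1$. By (F1), the least singular value of $P_{V_1}W_1|_{h_0^\perp}$ exceeds a positive constant, with probability at least $1-Ce^{-cn_1}$. Hence $\|e_0\|\le KN_1$. If $d>1$, the bound on $e_1$ follows from (14) and (17). If $d=1$, then $e_1=0$. ∎

Sign errors produce residuals of order $\tau^{5/4}$. Since this is of higher order than the error $\tau$ itself, it absorbs the backward amplification $\Lambda$.

**Lemma 5 (One Convex Step).** *There is a constant $\tau_*>0$ such that the following holds on the events of (11) and Lemma 4. Let $\tau\le\tau_*$, and suppose*
$$\|\hat h_a-h_a\|\le\gamma\tau,\qquad\|\hat h_l-h_l\|\le\tau_l\ \ (l>a),\qquad\|\hat u_a-u_a\|\le3\tau\ \ (\text{if }a\ge l_0).$$
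*Then $\mathrm{Step}(a,\tau)$ runs in time $\mathrm{poly}(n_d,d,\log(1/\tau))$, and afterwards $\|\hat h_l-h_l\|\le\gamma\tau_l$ for $l>a$.*

*If the block is wide and $a=0$, then afterwards $\|\hat h_0-h_0\|\le\gamma^2\tau$ as well. In line 3 of Algorithm 4, if Lemma 4(c) holds for $\zeta=\hat h_0-h_0$, then $\|y_0-h_0\|\le8\delta^{1/4}\theta$.*

*Proof.* We have $\|\hat u_l-u_l\|\le3\tau_{l-1}$ and $|\hat\rho_l-\rho_l|\le3\tau_{l-1}$. Let
$$J_l=\{j:\sqrt{n_l}\,|\hat u_{l,j}-u_{l,j}|>\sqrt{\tau_{l-1}}\}.$$
Then $|J_l|\le9\tau_{l-1}n_l$, and the signs of $\hat u_l$ and $u_l$ agree on $I_l\setminus J_l$. Wherever the signs differ, $|u_{l,j}|\le|\hat u_{l,j}-u_{l,j}|$. Therefore
$$\|((D_l-\hat D_l)u_l)_{I_l}\|_1\le9\tau_{l-1}^{3/2}\sqrt{n_l}.$$

*Feasibility.* Take $y_l=h_l$ and $t_l=\rho_l-\hat\rho_l$. For $l>a$ the residual is
$$(\rho_l-\hat\rho_l)(\hat h_l-h_l)+(D_l-\hat D_l)u_l .$$
Its $\ell_1$ norm on $I_l$ is at most $12\tau_{l-1}^{3/2}\sqrt{n_l}$. The residual at layer $a$ has $\ell_1$ norm at most $18\tau^{3/2}\sqrt{n_a}$. All constraints thus hold with slack, and the feasible set contains a ball of radius $c\tau_d^{3/2}$. Fact (F4) gives the running time.

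*Residuals of a feasible point.* Let $\Delta_l=y_l-h_l$, and let $e_l$ be its component orthogonal to $h_l$. On $I_l\setminus J_l$, the residual for $l>a$ equals
$$\rho_le_l+c_lh_l-D_lW_le_{l-1}+(\hat\rho_l-\rho_l)\Delta_l+t_l(\hat h_l-h_l)$$
for some scalar $c_l$. Here we used $D_lW_lh_{l-1}=\rho_lh_l$. The last two terms have norm at most $13\tau_{l-1}^2$ in total.

At most $20\sqrt{\tau_{l-1}}\,n_l$ entries of the residual on $I_l$ exceed $\tau_{l-1}/\sqrt{n_l}$ in absolute value. The other entries have Euclidean norm at most $\sqrt{20}\,\tau_{l-1}^{5/4}$. Let $S_l'$ consist of the large entries and $J_l$. Define $S_a'$ in the same way from the constraint at layer $a$, when it is present. Every $j\notin I_l\cup J_l$ satisfies $\sqrt{n_l}|u_{l,j}|\le2\sqrt{\tau_{l-1}}$.

Take $\delta$ and then $\tau_*$ so small that $\sqrt\gamma\le1/8$ and $29\sqrt{\tau_*/\gamma}\le\sigma$. For every $b\ge\max\{a,l_0\}$, the sets $S_l=B_{b,l}\cup S_l'$ are then $b$-admissible and contain $I_l^c$. Conditions (12) and (13) hold with $\nu_l=5\tau_{l-1}^{5/4}$.

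*Contraction.* We have $\Lambda\gamma^{5/4}=O(\delta^{1/8})\le\frac12$ for small $\delta$. Hence, for small $\tau_*$,
$$KN_b\le10K(\tau_b/\gamma)^{5/4}\le\delta\gamma^2\tau_b .$$
If $\|e_b\|\le3\gamma\tau_b$, then Lemma 4(a) gives
$$\|e_{b+1}\|\le(0.42+\delta)\gamma\tau_{b+1}\le\tfrac12\gamma\tau_{b+1}.$$
For $a\ge l_0$, the induction starts from $\|e_a\|\le3\gamma\tau$. For a wide block with $a=0$, it starts from Lemma 4(b), which gives $\|e_0\|+\|e_1\|\le\delta\gamma^2\tau_1$. Since $\langle y_l,h_l\rangle\ge\frac12$, the direction of $y_l$ is within $2\|e_l\|$ of $h_l$. This proves the bounds on the updated estimates.

*The narrow case.* Here $\theta=\gamma\tau$, $\|\zeta\|\le\theta$ and $\|\Delta_0\|\le3\theta$. The constraint $\|\Delta_0-\zeta\|\le r$ gives
$$\|\Delta_0\|^2\le2\langle\Delta_0,\zeta\rangle+5\delta\theta^2 .$$
Also $\langle h_0,\zeta\rangle=-\|\zeta\|^2/2$. By Lemma 4(c),
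$$\|\Delta_0\|^2\le2(27\sqrt\delta+\delta)\theta^2+3\theta^3+5\delta\theta^2\le64\sqrt\delta\,\theta^2 .\qquad∎$$

The initial estimates come from forward passes.

**Lemma 6 (Forward Pass).** *For every $\theta\in(0,1)$ there is $L_0$ with the following property. Let $h_0,h_0'$ be unit vectors, jointly independent of the weights, and let $h_l,h_l'$ be the directions of their images at layer $l$. W.h.p. $\|h_l-h_l'\|\le\theta$ for all $l\ge L_0$. If $\|h_0-h_0'\|\le\theta$, the bound holds for all $l$.*

*Proof.* Let
$$\mathsf k(x)=\big(\sqrt{1-x^2}+(\pi-\arccos x)x\big)/\pi .$$
This function is increasing, and $\mathsf k(x)>x$ on $[-1,1)$. Put $x_*=1-\theta^2/2$, and let $\Delta>0$ be the minimum of $\mathsf k(x)-x$ on $[-1,x_*]$. By (F3) and Bernstein's inequality, w.h.p.
$$\langle h_l,h_l'\rangle\ge\mathsf k(\langle h_{l-1},h_{l-1}'\rangle)-\Delta/2\quad\text{for all }l .$$
The inner product therefore gains at least $\Delta/2$ per layer until it reaches $x_*$, and it stays at least $x_*$ afterwards. ∎

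*Proof of Lemma 3.* Let $\theta\le\gamma\tau_*$, and suppose we have estimates of all $h_l$ with error at most $\theta$. In Algorithm 4, the conclusion of Lemma 5 at $a$ supplies its hypothesis at $a-1$. In a wide block, the conclusion for $\mathrm{Step}(0,\tau)$ supplies the hypothesis for $\mathrm{Step}(0,\gamma\tau)$.

W.h.p. $\sqrt{n_l}|u_{l,j}|>e^{-n_l}$ for all $l,j$. After $O(n_d)$ repetitions, we therefore have $\hat D_l=D_l$ throughout a wide block.

The matrix $D_dW_d\cdots D_1W_1$ maps $h_0$ to a positive multiple of $h_d$. It is also almost surely injective. To see this, condition on the $u_l$ and work modulo the lines $\mathbb Rh_l$. The factors become independent Gaussian maps into spaces of dimension $|A_l|-1\ge n_0-1$, and each is almost surely injective on the image of the preceding ones. So every wide block returns its input direction exactly, which is what the preceding block requires.

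(b) We may assume $\varepsilon\le1$. Under Assumption 1 every block is wide. Fix $\theta=\gamma\tau_*$. For layers $l\ge L_0$, take the initial estimates from the forward pass of a fixed unit vector and use Lemma 6. For $l<L_0$, use the forward pass of the given vector. By (11), its error grows by a factor of at most $12$ per layer, so $\theta_*=12^{-L_0}\theta$ suffices. None of the required events depends on the given vector. We recover $h_0$ exactly, and $z^*=h_0\|x\|/\|G(h_0)\|$.

(a) Take $\varepsilon=1$ and $\theta=8/\sqrt s$, and let $m$ be the input width. Let $\hat u_0=o/\sqrt{sm}$, and let $\hat h_0$ be the direction of $o_+$. W.h.p. $\|\hat u_0-u_0\|\le2/\sqrt s$ and $\|\hat h_0-h_0\|\le\theta$. Lemma 6 supplies the other initial estimates.

For large $s$, processing the blocks yields $y_0$ with $\|y_0-h_0\|\le8\delta^{1/4}\theta$. If there is no narrow block, we obtain $y_0=h_0$ exactly. Since $\theta\le12\sqrt v$ and $\|u_+\|$ concentrates around $\sqrt{m/2}$, w.h.p.
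$$\|\sqrt{m/2}\;y_0-u_+\|\le100\,\delta^{1/4}\sqrt{vm}.$$
Output $\hat u_j=\sqrt{m/2}\;y_{0,j}$ where $o_j>0$, and $\hat u_j=\mathbb E[u_j\mid o_j]$ elsewhere.

By symmetry, $\mathbb E[(\hat u_j-u_j)^2;o_j\le0]=v/2$. By (F3), $\mathbb E[u_j^2;u_j<0<o_j]=O(v^{3/2})$. Bernstein's inequality now gives, w.h.p.,
$$\|\hat u-u\|^2\le\big(\tfrac12+C_0\sqrt\delta+C_0\sqrt v\big)\,vm$$
with $C_0$ absolute. Choose $\delta$ small, and then $s_0$ large, so that the factor in parentheses is at most $1-\beta$. ∎

### B.5 Exact Recovery

*Proof of Theorem 2.* Lemma 3(a) covers all $s\ge s_0$. Fix $s\ge0$ and assume the claim at all levels at least $s+\frac14$. We prove it at level $s$. Finitely many such steps cover $[0,s_0]$.

*The schedule.* If $s>0$, take $\mu_*$ from Lemma 1 and put $D=\beta(1-v)$. If $s=0$, then $R(0,0)<1$, so (i) holds for a small $\mu_*>0$. In this case $U(0,\mu_*)<1$, because $u$ and $o_2$ are correlated, and we take $0<D<1-U(0,\mu_*)$. In both cases
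$$U(s,\mu_*)<(1-D)v .$$

Condition (i) says that $\mu<2\beta(1/R(s,\mu)-1)$ on $[0,\mu_*]$. By compactness there are $\beta'<\beta$ and $0=\mu_0<\dots<\mu_T=\mu_*$ such that
$$\mu_t<2\beta'\big(1/R(s,\mu_{t-1})-1\big)\quad\text{for all }t\ge1. \tag{18}$$
Moreover, Lemma 1 gives
$$1/R(s,\mu)-1\ge1/R(s,0)-1\ge s+0.3. \tag{19}$$

For $t<T$, let $\psi_t$ approximate $\mathbb E[u_+\mid o_1,o_2]$ in $L^2$ at the parameters $(s,\mu_t)$. The function $\psi_0$ depends only on $o_1$. Let $\psi_T$ approximate $\mathbb E[u\mid o_1,o_2]$ at $(s,\mu_*)$. We choose these functions bounded, Lipschitz and piecewise linear with finitely many pieces, and as accurate as needed below.

*The iteration.* Apply Lemma 2 to the first matrix of the tail, with
$$\Omega=(u,o),\quad h=u_+/\|u_+\|,\quad\alpha=1,\quad s_1=s+0.25,\quad s_2=s+0.28,\quad\lambda_t=\mu_t/2 .$$
The side information is $o$, and $p_0$ is any fixed unit vector. If the tail contains no matrix, then $h$ is observed, and we produce the replies (1) directly by adding fresh noise.

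W.h.p. $\|\sqrt{\lambda_tm}\,h-\sqrt{\mu_t}\,u_+\|\le\eta\sqrt m$. For a fixed unit vector $c$, the coordinates of
$$\Big(u,\ o,\ \sqrt{\mu_t}\,u_++\sum_ic_if_i\Big)$$
are independent copies of the single-neuron model. By Bernstein's inequality, the empirical squared error of $\psi_t$ is w.h.p. within any prescribed constant of its expectation. A net of constant size, (F1) and the Lipschitz property make this uniform in $c$. The Lipschitz property also absorbs the perturbation in (1) when $\eta$ is small.

We have $\mathrm{snr}(a,h)\ge\|u_+\|^2/\|a-u_+\|^2-1$ for every $a\neq0$. By induction on $t$, the bounds (18) and (19) therefore give
$$\mathrm{snr}(a_t,h)\ge\max\{s_2,\lambda_t/\beta'\},$$
so (1) holds in every round. Finally, $\hat u=\psi_T(o,y_T)$ satisfies $\|\hat u-u\|^2\le(1-D)vm$ w.h.p.

Each level of the recursion makes a constant number of guesses and recursive calls, and the number of levels is constant. The list length is therefore constant. The running time is a constant multiple of a polynomial of absolute degree. ∎

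*Proof of Theorem 1.* If $z^*=0$, Algorithm 2 is correct. Otherwise put $h=z^*/\|z^*\|$, $u=W_1h$ and $\alpha=2+\varepsilon$. Choose $\beta\in[\beta_0,\frac12)$, $\beta'<\beta$ and $r$ such that $1<r<\alpha\beta'$.

The $(0,D)$-refiner needs only a pure-noise hint, which the algorithm draws itself. Let $p_0$ be the direction of the list element $\hat u$ closest to $u$. W.h.p.
$$\langle p_0,u\rangle^2\ge\|u\|^2-\|\hat u-u\|^2\ge Dn_1/2 .$$
The vector $p_0$ depends on $W_1$ only through $u$. Thus $a_1=W_1^\top p_0$ equals $\langle p_0,u\rangle h$ plus a standard Gaussian vector in $h^\perp$. W.h.p. $\mathrm{snr}(a_1,h)\ge s_2:=D/2$.

By Theorem 2, we may apply Lemma 2 to $W_1$ with $s_1=s_2/2$ and $\lambda_t=\alpha\beta's_2r^{t-1}$. Suppose that $\mathrm{snr}(a_t,h)\ge s_2r^{t-1}$. Then (1) holds in round $t$. W.h.p., uniformly over unit vectors $c$, the noise $\sum_ic_if_i$ has norm at most $(1+\eta)\sqrt k$, and its component along $h$ has size at most $\eta\sqrt k$. For small $\eta$, it follows that
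$$\mathrm{snr}(y_t,h)\ge\frac{(\sqrt{\lambda_t}-2\eta)^2}{(1+2\eta)^2}\ge s_2r^t .$$
So the induction continues with $a_{t+1}=y_t$.

In the last round, $\|y_T-\sqrt{\lambda_Tk}\,h\|\le3\sqrt k$. For a sufficiently large constant $T$, the direction of $y_T$ is within $\theta_*$ of $h$. Lemma 3(b) then returns $z^*$ in the correct branch.

W.h.p. every layer has at least $k+1$ active neurons at $z^*$. By Proposition 1(b), no other candidate satisfies $G(z)=x$. Algorithm 2 therefore returns $z^*$. ∎
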